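# A SHORT CONVERGENCE PROOF FOR THE CHAZAN–MIRANKER ALGORITHM WITH POSITIVE DEFINITE HESSIAN AND BOUNDED VERTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof that the parallel nongradient algorithm of Chazan and Miranker converges to the minimum of a twice continuously differentiable function which tends to infinity with $\|x\|$. We assume two properties on which the original proof also rests: the Hessian is positive definite, and the auxiliary points of the algorithm remain bounded. Several sufficient conditions for the boundedness are proved. Two examples show that neither assumption can be dropped, so that the theorem is false in the literal form in which it was printed.

## 1. Introduction.

This note concerns the method of Chazan and Miranker [1] for minimizing a function $f$ of $m$ variables without derivatives. The method descends from that of Powell [2], in which a cycle of univariate minimizations is followed by a search along the net displacement. Zangwill [3] inserted searches in coordinate directions and proved convergence for strictly convex functions. Both of those methods are sequential. The method of [1], like the later one of Sloboda [4], is meant for a parallel computer.

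Informally, the algorithm maintains a polygonal path with $m$ edges. Every vertex is moved to the minimum of $f$ on the line through it parallel to the first edge. The first edge thereby collapses to a point. A new edge $\beta_nu_n$ is then attached at the far end, where $\beta_n>0$ and the $u_n$ run cyclically through a basis. The initial point $p_n$ of the path is the current approximation.

Theorem 6.1 of [1], read with § 3 of that paper, asserts that $p_n$ tends to the minimum if $f$ is twice continuously differentiable, is strictly convex, and tends to infinity with $\|x\|$. The proof there, which is the only one known to us, confines a block of iterations to a small neighborhood of an accumulation point. It obtains approximate conjugacy from the implicit function theorem, and deduces that $2m-1$ consecutive search directions span the space uniformly.

We retain two observations from [1], and prove both again. The steps $p_{n+1}-p_n$ tend to zero, and a new edge is reduced to zero by adding multiples of $m$ consecutive search directions. The localization, the approximate conjugacy and the spanning argument are replaced by a one-line Lipschitz estimate and a telescoping sum. The resulting proof does not require $\beta_n\to0$, and it also gives a linear rate.

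The algorithm is defined in § 2, and § 3 states the hypotheses and the plan. The whole proof is in §§ 4–6. The remaining sections are not needed for it: § 7 gives conditions for boundedness, and § 8 contains the counterexamples.

*Remark on the hypotheses.* The printed theorem cannot be proved as it stands, for two reasons.

First, it writes the convexity hypothesis as $f_{pp}\ge0$, whereas its proof uses a positive definite Hessian [1, Lemma 4.1 and § 6]. Example 8.1 shows that strict convexity is not enough, even in the plane.

Second, it is asserted without proof in [1, § 4] that the far end of the path stays in a compact set because $\sum\beta_n<\infty$. Example 8.2 shows that for $m=3$ this assertion and the conclusion of the theorem can both fail, even with a positive definite Hessian.

We therefore make these two properties explicit hypotheses. Nothing is assumed which the proof in [1] does not use. With a positive definite Hessian, boundedness is automatic if $m=2$ and the $\beta_n$ are bounded. It is automatic in every dimension if the $\beta_n$ lie below a threshold depending on $f$ and the starting points.

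## 2. The algorithm and the quadratic case.

Let $m\ge2$. Let $f:R^m\to R$ be continuously differentiable and strictly convex, with $f(x)\to\infty$ as $\|x\|\to\infty$, and let $x^*$ be its minimizer. Let $u_1,\dots,u_m$ be linearly independent unit vectors, put $u_{n+m}=u_n$, and let $\beta_1,\beta_2,\dots$ be positive numbers.

The $n$th path has vertices $x_n^0,\dots,x_n^m$ and edges $v_n^j=x_n^j-x_n^{j-1}$, $1\le j\le m$. We write

$$p_n=x_n^0,\qquad d_n=v_n^1,\qquad g_n=\nabla f(p_n),\qquad v_n^0=0 .$$

Let $T_nx$ be the minimizer of $f$ on $x+Rd_n$, so that $T_nx=x$ if $d_n=0$. It satisfies $f(T_nx)\le f(x)$ and is characterized by

$$T_nx-x\in Rd_n,\qquad \langle\nabla f(T_nx),d_n\rangle=0. \tag{2.1}$$

The starting points $x_1^0,\dots,x_1^{m-1}$ are arbitrary, and the algorithm is

$$x_n^m=x_n^{m-1}+\beta_nu_n,\qquad x_{n+1}^{j-1}=T_nx_n^j,\quad j=1,\dots,m. \tag{2.2}$$

This is the iteration (2.2)–(2.3) of [1], written in terms of vertices.

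Since $x_n^1-x_n^0=d_n$, we have $p_{n+1}=T_nx_n^1=T_np_n$. Hence $f(p_n)$ is nonincreasing, and

$$\langle g_{n+1},d_n\rangle=0, \tag{2.3}$$

$$v_{n+1}^{j-1}=T_nx_n^j-T_nx_n^{j-1}\in v_n^j+Rd_n,\qquad j=1,\dots,m. \tag{2.4}$$

These formulas contain the finite termination found in [1]. Suppose that $f$ is quadratic with Hessian $A$, and that the edges of the first path are linearly independent. Then $T_nx-x^*=P_n(x-x^*)$, where $P_n$ is the $A$-orthogonal projection with kernel $Rd_n$. By (2.4), $d_k=P_{k-1}\cdots P_1v_1^k$ for $k\le m$, which is the Gram–Schmidt process. Thus $d_1,\dots,d_m$ is an $A$-orthogonal basis, $P_m\cdots P_1=0$, and $p_{m+1}=x^*$.

## 3. Outline of the proof.

In §§ 4–6 we assume the following.

**(H)** *The function $f$ is twice continuously differentiable, its Hessian $f_{xx}$ is positive definite at every point, and $f(x)\to\infty$ as $\|x\|\to\infty$.*

**(B)** *The sequence of last vertices $x_n^m$ is bounded.*

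Every vertex is obtained from a starting point or a last vertex by applying maps $T_n$, and these do not increase $f$. So all vertices lie in one set $L=\{x:f(x)\le c\}$. This set is compact and convex, contains $x^*$, and is mapped into itself by every $T_n$.

Choose $0<\lambda\le\Lambda$ with $\lambda I\le f_{xx}\le\Lambda I$ on $L$, and put $\kappa=\Lambda/\lambda$. Integration along a segment gives, for $x,y\in L$,

$$\lambda\|x-y\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle,\qquad \|\nabla f(x)-\nabla f(y)\|\le\Lambda\|x-y\|. \tag{3.1}$$

We shall follow the edge $\beta_nu_n$ through the $m$ steps after which it vanishes. Two facts are needed:

(a) its length remains at most a constant times $\beta_n$ (§ 4);

(b) the gradient at $p_n$ changes little during these steps (§ 5).

Each change in the edge is orthogonal to the new gradient. So the inner product of edge and gradient changes by only $o(\beta_n)$ in all. It begins as $\beta_n\langle g_n,u_n\rangle$ and ends as zero, which forces $\langle g_n,u_n\rangle\to0$ (§ 6).

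## 4. Proof of $\|v_{n+k}^{m-k}\|\le\kappa^k\beta_n$.

The following is the standard stability argument for a strongly monotone equation.

LEMMA 4.1. *If $x,y\in L$, then $\|T_nx-T_ny\|\le\kappa\|x-y\|$.*

*Proof.* Put $z=T_nx-T_ny$ and $G=\nabla f(T_nx)-\nabla f(T_ny)$. By (2.1), $G$ is orthogonal to $d_n$, and $z$ differs from $x-y$ by a multiple of $d_n$. So (3.1) gives

$$\lambda\|z\|^2\le\langle G,z\rangle=\langle G,x-y\rangle\le\Lambda\|z\|\,\|x-y\|.\qquad\square$$

By (2.4), a step therefore lengthens an edge by a factor of at most $\kappa$. Since $\|v_n^m\|=\beta_n$,

$$\|v_{n+k}^{m-k}\|\le\kappa^k\beta_n,\qquad 0\le k\le m. \tag{4.1}$$

## 5. Proof of $\|g_{n+1}-g_n\|\to0$ as $n\to\infty$.

The step $p_n-p_{n+1}$ is a multiple of $d_n$, so it is orthogonal to $g_{n+1}$ by (2.3). Taylor's formula at $p_{n+1}$ and (3.1) give

$$f(p_n)-f(p_{n+1})\ge\frac\lambda2\|p_n-p_{n+1}\|^2\ge\frac{\lambda}{2\Lambda^2}\|g_n-g_{n+1}\|^2. \tag{5.1}$$

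The left side tends to zero, because $f(p_n)$ is nonincreasing and bounded below.

## 6. Proof of convergence.

THEOREM 6.1. *Assume* (H) *and* (B), *the $\beta_n$ being any positive numbers. Then $p_n\to x^*$.*

*Proof.* Fix $n$ and put $w_k=v_{n+k}^{m-k}$, so that $w_0=\beta_nu_n$ and $w_m=0$. By (2.4) and (2.3), $w_{k+1}-w_k$ is orthogonal to $g_{n+k+1}$. Thus

$$\langle g_{n+k},w_k\rangle-\langle g_{n+k+1},w_{k+1}\rangle=\langle g_{n+k}-g_{n+k+1},w_k\rangle .$$

Sum over $k=0,\dots,m-1$, apply (4.1), and divide by $\beta_n$:

$$|\langle g_n,u_n\rangle|\le\sum_{k=0}^{m-1}\kappa^k\|g_{n+k}-g_{n+k+1}\|. \tag{6.1}$$

Given $i\in\{1,\dots,m\}$, let $n'$ be the index with $n\le n'<n+m$ and $u_{n'}=u_i$. By (6.1) and § 5,

$$|\langle g_n,u_i\rangle|\le\|g_n-g_{n'}\|+|\langle g_{n'},u_{n'}\rangle|\to0\qquad\text{as }n\to\infty. \tag{6.2}$$

The $u_i$ form a basis, so $g_n\to0$. Finally, (3.1) gives $\lambda\|p_n-x^*\|\le\|g_n\|$. $\square$

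*Remark on the rate.* Put $e_n=f(p_n)-f(x^*)$. Under the same hypotheses, (5.1), (6.1) and (6.2) give $\|g_n\|^2\le C(e_n-e_{n+2m-1})$ for a constant $C>\lambda$. By convexity, $e_n\le\langle g_n,p_n-x^*\rangle\le\|g_n\|^2/\lambda$. Hence $e_{n+2m-1}\le(1-\lambda/C)e_n$. Since $\frac\lambda2\|p_n-x^*\|^2\le e_n$, the error is bounded by a decreasing geometric sequence.

## 7. Conditions for boundedness.

THEOREM 7.1. *Assume* (H), *and let $\bar\beta=\sup_n\beta_n$ be finite. Then* (B) *holds, and so $p_n\to x^*$, in each of the following cases:*

(i) *$m=2$;*

(ii) *$\sum\beta_n<\infty$, and $\|\nabla f\|\le C(1+f-f(x^*))$ on $R^m$ for some constant $C$;*

(iii) *$\lambda I\le f_{xx}\le\Lambda I$ on all of $R^m$, for some positive $\lambda,\Lambda$;*

(iv) *$\bar\beta\le\beta^*$, where $\beta^*>0$ depends only on $f$ and on an upper bound $c_0$ for $f$ at the starting points;*

(v) *$\beta_n\to0$, and $\max_j\|x_n^j\|$ does not tend to infinity.*

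*Proof.* The $p_n$ are bounded in every case, since $f(p_n)\le f(p_1)$.

(i) The points $x_n^2$ and $p_n+\beta_nu_n$ differ by $d_n$. Hence $f(x_{n+1}^1)\le f(p_n+\beta_nu_n)$, which is bounded. So the $x_n^1$ are bounded, and with them the $x_n^2$.

(ii) The function $F=\log(1+f-f(x^*))$ has Lipschitz constant $C$, and $x_{n+1}^m=T_nx_n^m+\beta_{n+1}u_{n+1}$. Hence $F(x_{n+1}^m)\le F(x_n^m)+C\beta_{n+1}$, and $F(x_n^m)$ is bounded.

(iii) The argument of § 4 applies with $L=R^m$. For $n\ge m$, every edge of the $n$th path is among those estimated in (4.1). Therefore

$$\|x_n^j-p_n\|\le m\kappa^m\bar\beta,\qquad 0\le j\le m. \tag{7.1}$$

(iv) Take $L=\{f\le c_0+1\}$, with its constant $\kappa$. Choose $\delta>0$ so that $f(y)\le f(x)+1/m$ whenever $x\in L$ and $\|y-x\|\le\delta$. Put $\beta^*=\delta/(m\kappa^m)$.

Attaching a new edge at a point of $L$ raises $f$ by at most $1/m$, and the maps $T_n$ do not raise it. So the first $m$ paths lie in $L$. If $n>m$ and all earlier paths lie in $L$, then (7.1) holds, because its derivation applies Lemma 4.1 only to earlier paths. Every vertex of the $n$th path is then within $\delta$ of $p_n$. As $f(p_n)\le c_0$, this path also lies in $L$.

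(v) For some $c_0$, infinitely many paths lie in $\{f\le c_0\}$. Start from one of them so late that $\beta_n\le\beta^*$ from then on, and apply (iv). $\square$

## 8. Two counterexamples.

In both examples we prescribe the iterates first and fit a convex function to them afterwards. This is a familiar procedure; see Jarre and Toint [5] and Bolte and Pauwels [6]. The first example is close in spirit to those given in [5] for Newton's method. The second steers the searches by convex terms which vanish on a ball, a device also used in [7, § 4.5].

EXAMPLE 8.1. *For $m=2$ there are a strictly convex, twice continuously differentiable $f$ tending to infinity with $\|x\|$, and a run with $\sum\beta_n<\infty$ and bounded vertices, such that $p_n$ converges to a point other than $x^*$.*

*Proof.* Put $t_n=(-1/2)^n$. For $t=t_1,t_2,\dots$ prescribe

$$\psi(t)=5t^3(1+t^4),\qquad \psi(2t)=5t^3\left(1+\tfrac{13}8t^4\right), \tag{8.1}$$

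and let $\psi(0)=0$. At consecutive nodes $t,2t,4t$ the values are $5t^3$ times $1+t^4$, $1+\frac{13}8t^4$ and $64(1+256t^4)$. So the data are strictly increasing.

Between consecutive nodes let $\psi$ be the interpolating cubic with zero slope at both ends. Beyond each extreme node $\sigma\in\{-1,\frac12\}$ let $\psi(s)=\psi(\sigma)+(s-\sigma)^3$. Consecutive nodes have ratio 2, so $\psi(s)=O(|s|^3)$ and $\psi'(s)=O(s^2)$ near 0. Thus $\psi$ is continuously differentiable and strictly increasing, and

$$f(s,y)=\int_0^s\psi(\tau)\,d\tau+\tfrac12y^2$$

has the stated properties, with $x^*=0$.

Let $u_1,u_2=(\pm1,1)/\sqrt2$, and define

$$p_n=(t_n,\,1+t_n^4),\qquad x_n^1=\left(2t_n,\,1+\tfrac{13}8t_n^4\right).$$

Write $t=t_{n+1}$, so that $t_n=-2t$. Then

$$d_n=-2t\,(1,-5t^3),\qquad p_{n+1}-p_n=3t\,(1,-5t^3).$$

By (8.1), $\nabla f$ is orthogonal to $d_n$ at both $p_{n+1}$ and $x_{n+1}^1$. In particular $p_{n+1}=T_nx_n^1$.

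The vector $\nu=(5t^3,1)$ is normal to $d_n$, and

$$\langle\nu,x_{n+1}^1-x_n^1\rangle=\langle\nu,x_{n+1}^1-p_{n+1}\rangle=\tfrac{45}8t^4 .$$

Since $|t|\le\frac14$, we have $\langle\nu,u_n\rangle>\frac12$. So the numbers $\beta_n=45t^4/(8\langle\nu,u_n\rangle)$ are positive and summable. With this choice $x_{n+1}^1$ lies on $x_n^1+\beta_nu_n+Rd_n$, and hence equals $T_nx_n^2$. The points are therefore a run of the algorithm, and $p_n\to(0,1)$. $\square$

EXAMPLE 8.2. *For $m=3$ there are an $f$ satisfying* (H), *with $f_{xx}\ge I$, and a run with $\sum\beta_n<\infty$, such that $\|p_n-x^*\|>\frac14$ for all $n$.*

*Proof.* Let $\xi_n(x)$ denote the first coordinate of $x$ for odd $n$, and the second for even $n$. Take independent unit vectors $u_1,u_2,u_3$ whose first two coordinates are positive. We write $a_n,b_n$ for $x_n^1,x_n^2$.

*The points.* We construct them so that $\|p_n\|\le\frac12$ and

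$$\xi_n(a_n)=n,\quad \xi_{n+1}(a_n)=\xi_{n+1}(p_n),\quad n<\xi_n(b_n)<n+1,\quad \xi_{n+1}(b_n)=n+1. \tag{8.2}$$

The equalities in (8.2) show that $d_n=a_n-p_n$ satisfies $\xi_n(d_n)>0$ and $\xi_{n+1}(d_n)=0$, and that $p_n,a_n,b_n$ are not collinear. We also require the plane $\Pi_n$ through these three points to have distance greater than $\frac14$ from the origin.

Begin with $p_1=(0,0,\frac12)$, $a_1=(1,0,\frac12)$, $b_1=(\frac32,2,\frac12)$. Given the $n$th triple, let

- $p_{n+1}$ be the point of $p_n+Rd_n$ nearest the origin;
- $a_{n+1}$ be the point of $b_n+Rd_n$ at which $\xi_n=\xi_n(p_{n+1})$;
- $b_{n+1}$ be the point of $b_n+\beta_nu_n+Rd_n$ at which $\xi_n=n+2$.

Then $\|p_{n+1}\|\le\frac12$, and (8.2) holds for $n+1$ whenever $0<\beta_n<1$. For $\beta_n=0$ the three new points would be noncollinear points of $\Pi_n$. By continuity, we may therefore choose $0<\beta_n<2^{-n}$ so that $\Pi_{n+1}$ also has distance greater than $\frac14$ from the origin. In particular $\|p_n\|>\frac14$ for all $n$.

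*The function.* By (2.1), it suffices to find a twice continuously differentiable $f$, with $f_{xx}\ge I$, which equals $\frac12\|x\|^2$ on the unit ball and satisfies

$$\langle\nabla f(a_n),d_{n-1}\rangle=\langle\nabla f(b_n),d_{n-1}\rangle=0,\qquad n\ge2. \tag{8.3}$$

Start with $\frac12\|x\|^2$, and treat the points in the order $a_2,a_3,b_2,a_4,b_3,a_5,b_4,\dots$. Let $q$ be $a_n$ or $b_n$. Let $K$ consist of the points preceding $q$ together with the ball $\|x\|\le n-1$. By (8.2), $\xi_n\le n-1$ on $K$ if $q=a_n$, and $\xi_n\le n$ on $K$ if $q=b_n$. The latter uses $\xi_n(a_{n+1})\le\frac12$. In either case we can choose $r$ with $\max_K\xi_n<r<\xi_n(q)$.

For small $\eta\ne0$ of either sign, the affine function

$$h(x)=\xi_n(x)-r+\eta\langle d_{n-1},x-q\rangle$$

is negative on $K$ and positive at $q$. The function $\max(h,0)^3$ is convex, is twice continuously differentiable, and vanishes near $K$. Since $\xi_n(d_{n-1})=0$, its derivative at $q$ along $d_{n-1}$ is $3\eta\,h(q)^2\|d_{n-1}\|^2$. With the appropriate sign of $\eta$, adding a nonnegative multiple of this function therefore establishes (8.3) at $q$. It changes nothing near the points already treated.

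On any bounded set only finitely many of the added terms are nonzero, and all of them vanish on the unit ball. The resulting sum $f$ has the required properties, and $x^*=0$. $\square$
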